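# A SHORT CONVERGENCE PROOF FOR A PARALLEL PROJECTION METHOD FOR SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Gibali and Suleiman for bilevel multiple-sets split equilibrium problems in real Hilbert spaces. The upper-level operator is strongly monotone and Lipschitz continuous, and the bifunctions are pseudomonotone, of Lipschitz type, weakly continuous and convex in the second variable. The proof uses no contraction estimate, no preliminary bound on the iterates and no division into cases. We make explicit two requirements that the original argument also uses: the bifunctions are defined, convex and of Lipschitz type at the iterates, and the nonzero adaptive step-sizes are bounded away from zero. An example shows that the latter requirement cannot be omitted.

**Keywords.** Bilevel problems; Extragradient method; Split equilibrium problems; Strong convergence.

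## 1. INTRODUCTION

The *split feasibility problem* of Censor and Elfving [1] asks for a point of one closed convex set that a linear operator maps into another. Its multiple-sets version [2] has the following data: real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and nonempty closed convex sets $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$. One seeks $x\in C:=\bigcap_i C_i$ with $Ax\in Q:=\bigcap_j Q_j$.

If $x$ must also solve the *equilibrium problem* [3] for a bifunction $f_i$ on each $C_i$, the admissible points form the set
$$\Omega:=\{x\in C:\ Ax\in Q,\ \ f_i(x,v)\ge0\ \text{ for all } v\in C_i,\ i=1,\dots,N\}.$$
The *bilevel* problem selects one of them by means of a strongly monotone mapping $B$:
$$\text{find } x^*\in\Omega \text{ such that } \langle B(x^*),v-x^*\rangle\ge0,\quad\forall v\in\Omega. \tag{1.1}$$
Quy [4] studied the case $N=M=1$. Gibali and Suleiman [5] proposed a parallel self-adaptive extragradient-CQ method for (1.1), and its norm convergence is their Theorem 3.1.

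The proof in [5] quotes an extragradient estimate and a contraction estimate for the step involving $B$, and deduces that the iterates are bounded. It then treats two cases, one by Xu's lemma [6] and the other by Maingé's lemma [7]. There are known ways to shorten arguments of this kind. The case analysis can be placed inside a lemma on real sequences [8, 9] (see also [10, Lemma 3.1]), or inside a general theorem on the hybrid steepest descent method, such as those in [11] and [12, Theorem 2.17]. That lemma or theorem then needs its own proof. Alternatively, one can keep the residual, divided by the vanishing parameter, in the error term of Xu's recursion. This is the earlier idea closest to ours. We recall it from work on split feasibility problems such as [13], and a related quantity appears within a two-case argument in [14]. The versions of these arguments known to us begin by bounding the iterates.

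The purpose of this paper is to remove that stage together with the case analysis. We expand the last step of the method directly, and keep in the error term both the scaled residual and part of the quadratic term supplied by strong monotonicity. Whenever this error term has the unfavorable sign, the quadratic term bounds the current point and the residual is small. One application of weak compactness then shows that the error is asymptotically harmless.

Section 2 contains the definitions and one elementary inequality. Section 3 states the method and proves the theorem. The examples in Section 4 explain how the hypotheses of [5] must be read, and Section 5 summarizes the simplifications.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, and write $\rightharpoonup$ for weak convergence. We use the following textbook facts. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

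Let $K\subset H$ be nonempty, closed and convex, and let $K\subset E\subset H$. A bifunction $f:E\times K\to\mathbb R$ is called

- (i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in K$;
- (ii) *Lipschitz-type continuous* with constants $L_1,L_2>0$ if
$$f(x,y)+f(y,z)-f(x,z)\ge-L_1\|x-y\|^2-L_2\|y-z\|^2,\quad\forall x\in E,\ y,z\in K;$$
- (iii) *jointly weakly continuous* if $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $K$.

A mapping $B:K\to H$ is *$\beta$-strongly monotone* and *$L$-Lipschitz continuous*, where $\beta,L>0$, if for all $x,y\in K$,
$$\langle B(x)-B(y),x-y\rangle\ge\beta\|x-y\|^2,\qquad \|B(x)-B(y)\|\le L\|x-y\|.$$

The next lemma is the standard three-point inequality.

**Lemma 2.1.** *Let $g:K\to\mathbb R$ be convex, let $x\in H$, and let $y$ minimize $\varphi:=g+\|\cdot-x\|^2$ over $K$. Then $\varphi(y)+\|y-v\|^2\le\varphi(v)$ for all $v\in K$.*

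*Proof.* For $0<t<1$,
$$\varphi(y)\le\varphi((1-t)y+tv)\le(1-t)\varphi(y)+t\varphi(v)-t(1-t)\|y-v\|^2.$$
Subtract $(1-t)\varphi(y)$, divide by $t$, and let $t\to0$. $\square$

For $g=0$ the minimizer is the metric projection $P_Kx$. Thus, for $v\in K$,
$$\|P_Kx-v\|^2+\|x-P_Kx\|^2\le\|x-v\|^2,\quad\text{or equivalently}\quad\langle x-P_Kx,x-v\rangle\ge\|x-P_Kx\|^2. \tag{2.1}$$

## 3. MAIN RESULTS

The method evaluates $f_i(x_n,\cdot)$, although its last step may take the iterate outside $C_i$. We therefore let $f_i$ be defined on $E_i\times C_i$, where $E_i\supset C_i$ is any set containing the iterates $x_n$. This covers both $E_i=H_1$ and, for runs that stay in $C$, the choice $E_i=C_i$.

**Assumption 3.1.**

- (A1) $B:C\to H_1$ is $\beta$-strongly monotone and $L$-Lipschitz continuous.
- (A2) Each $f_i$ is pseudomonotone, jointly weakly continuous, and Lipschitz-type continuous with constants $L_1,L_2$.
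- (A3) Each $f_i(x,\cdot)$, $x\in E_i$, is convex and subdifferentiable on $C_i$.
- (A4) Problem (1.1) has a solution.

The parameters are a number $\mu>0$ and sequences satisfying:

- (B1) $\delta_n^i\ge\underline\delta>0$ and $\sum_{i=1}^N\delta_n^i=1$;
- (B2) $0<\underline\rho\le\rho_n^i\le\bar\rho<\min\{\frac1{2L_1},\frac1{2L_2}\}$;
- (B3) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\beta_n\in[0,1)$ and $\limsup_n\beta_n<1$.

**Algorithm 3.1** ([5]). Take $x_0\in C$ and repeat the following for $n=0,1,2,\dots$

**Step 1.** For $i=1,\dots,N$, let
$$y_n^i=\operatorname*{argmin}_{y\in C_i}\big\{2\rho_n^if_i(x_n,y)+\|y-x_n\|^2\big\},\qquad z_n^i=\operatorname*{argmin}_{y\in C_i}\big\{2\rho_n^if_i(y_n^i,y)+\|y-x_n\|^2\big\},$$
and let $\bar z_n=\sum_i\delta_n^iz_n^i$.

**Step 2.** Let $F_n=\frac12\|A\bar z_n-P_QA\bar z_n\|^2$ and $g_n=A^*(A\bar z_n-P_QA\bar z_n)$.

**Step 3.** With $\sigma_n\in(0,4)$, let $\gamma_n=\sigma_nF_n/\|g_n\|^2$ if $n\in\Gamma:=\{n:g_n\ne0\}$, and $\gamma_n=0$ otherwise. It is required that

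- (C1) $\gamma_n\ge t_1$ for all $n\in\Gamma$, for some $t_1>0$;
- (C2) $\inf_{n\in\Gamma}(4-\sigma_n)>0$.

**Step 4.** Let $w_n=\bar z_n-\gamma_ng_n$ and $u_n=P_Cw_n$.

**Step 5.** Let $x_{n+1}=\beta_nx_n+(1-\beta_n)u_n-\alpha_n\mu B(u_n)$.

**Remark 3.1.** Condition (C1) is printed in [5] with $t_1\ge0$. A positive lower bound is needed there to obtain (3.12), and the theorem is false if $t_1=0$ is allowed (Example 4.1). Condition (A1) is imposed in [5] on every bounded set, with fixed $\beta$ and $L$. This is the same as imposing it globally, since any two points form a bounded set. Finally, the theorem concerns the infinite sequence, so we omit the stopping test of [5].

Fix a solution $x^*$ of (1.1), and measure the progress made in Steps 1–4 by
$$D_n:=\|x_n-x^*\|^2-\|u_n-x^*\|^2.$$
The next lemma is all we need about these steps. Its two estimates are known, and we prove both. Inequality (3.1) is the extragradient estimate of [15] with a free test point, equivalent to [16, Lemma 3.5]. The estimate for the adaptive step-size goes back to [17].

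**Lemma 3.1.** *Under the conditions above, $D_n\ge0$ for all $n$. If $D_n\to0$ and $u_n\rightharpoonup u$ along a subsequence, then $u\in\Omega$.*

*Proof.* Fix $i$ and $n$, and drop these indices for a moment. Let $v\in C_i$. Lemma 2.1, applied to the two programs of Step 1, gives
$$\begin{aligned}2\rho f(x,y)+\|y-x\|^2+\|y-z\|^2&\le2\rho f(x,z)+\|z-x\|^2,\\ 2\rho f(y,z)+\|z-x\|^2+\|z-v\|^2&\le2\rho f(y,v)+\|v-x\|^2.\end{aligned}$$
Add these inequalities and use Lipschitz-type continuity. With $c:=1-2\bar\rho\max\{L_1,L_2\}>0$ and $r_n^i:=\|x_n-y_n^i\|^2+\|y_n^i-z_n^i\|^2$, we obtain
$$\|z_n^i-v\|^2+c\,r_n^i\le\|x_n-v\|^2+2\rho_n^if_i(y_n^i,v),\quad\forall v\in C_i. \tag{3.1}$$
Pseudomonotonicity gives $f_i(y_n^i,x^*)\le0$. Taking $v=x^*$ and using the convexity of $\|\cdot\|^2$, we get
$$\|\bar z_n-x^*\|^2+c\underline\delta\sum_ir_n^i\le\|x_n-x^*\|^2. \tag{3.2}$$

Since $Ax^*\in Q$, inequality (2.1) yields
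$$\langle g_n,\bar z_n-x^*\rangle=\langle A\bar z_n-P_QA\bar z_n,\ A\bar z_n-Ax^*\rangle\ge2F_n.$$
In particular, $F_n=0$ for $n\notin\Gamma$. Also $\|w_n-\bar z_n\|^2=\sigma_n\gamma_nF_n$ for every $n$. Hence, by (2.1) again,
$$\|u_n-x^*\|^2+\|u_n-w_n\|^2\le\|w_n-x^*\|^2\le\|\bar z_n-x^*\|^2-(4-\sigma_n)\gamma_nF_n.$$
Together with (3.2), this gives
$$D_n\ge c\underline\delta\sum_ir_n^i+(4-\sigma_n)\gamma_nF_n+\|u_n-w_n\|^2\ge0. \tag{3.3}$$

Now take all limits along a subsequence on which $D_n\to0$ and $u_n\rightharpoonup u$. By (3.3) and (C2), the quantities $r_n^i$, $\gamma_nF_n$ and $\|u_n-w_n\|$ tend to zero. So the distances between $x_n,y_n^i,z_n^i,\bar z_n,w_n,u_n$ tend to zero, and all these points converge weakly to $u$. As $u_n\in C$, we have $u\in C$. By (C1), $F_n\to0$, so $P_QA\bar z_n\rightharpoonup Au$ and $Au\in Q$. Finally, for $v\in C_i$, inequality (3.1) gives
$$2\rho_n^if_i(y_n^i,v)\ge\|z_n^i-v\|^2-\|x_n-v\|^2=\langle z_n^i-x_n,\ z_n^i+x_n-2v\rangle\to0.$$
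Since $\rho_n^i\ge\underline\rho$, it follows that $f_i(u,v)=\lim f_i(y_n^i,v)\ge0$. Thus $u\in\Omega$. $\square$

**Theorem 3.1.** *Assume (A1)–(A4), (B1)–(B3), (C1) and (C2). Then the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique solution of (1.1).*

*Proof.* Put $a_n:=\|x_n-x^*\|^2$, $b:=B(x^*)$ and $\lambda_n:=\mu\alpha_n/(1-\beta_n)$. By (B3), $\lambda_n\to0$. Step 5 reads
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(u_n-\lambda_nB(u_n)\big),$$
so the convexity of $\|\cdot\|^2$ gives
$$\begin{aligned}a_{n+1}&\le\beta_na_n+(1-\beta_n)\|u_n-x^*-\lambda_nB(u_n)\|^2\\&=a_n-\mu\alpha_n\Big(\frac{D_n}{\lambda_n}+2\langle B(u_n),u_n-x^*\rangle-\lambda_n\|B(u_n)\|^2\Big).\end{aligned}$$
By (A1),
$$\langle B(u_n),u_n-x^*\rangle\ge\beta\|u_n-x^*\|^2+\langle b,u_n-x^*\rangle,\qquad\|B(u_n)\|^2\le2L^2\|u_n-x^*\|^2+2\|b\|^2.$$
For large $n$ we have $\frac1{2\lambda_n}\ge\beta$ and $2\lambda_nL^2\le\frac\beta2$. Since $a_n=D_n+\|u_n-x^*\|^2$ and $D_n\ge0$, we obtain for such $n$
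$$a_{n+1}\le a_n-\mu\alpha_n\big(\beta a_n+e_n-2\lambda_n\|b\|^2\big), \tag{3.4}$$
where
$$e_n:=\frac{D_n}{2\lambda_n}+\frac\beta2\|u_n-x^*\|^2+2\langle b,u_n-x^*\rangle.$$

Let $\varepsilon>0$. We claim that $e_n\ge-\varepsilon$ for all large $n$. Otherwise $e_n<-\varepsilon$ along a subsequence, on which
$$\frac{D_n}{2\lambda_n}+\frac\beta2\|u_n-x^*\|^2\le2\|b\|\,\|u_n-x^*\|.$$
This gives first $\|u_n-x^*\|\le4\|b\|/\beta$, and then $D_n\le16\lambda_n\|b\|^2/\beta\to0$. Along a further subsequence $u_n\rightharpoonup u$, and $u\in\Omega$ by Lemma 3.1. Passing to the limit in $2\langle b,u_n-x^*\rangle\le e_n<-\varepsilon$ gives $\langle b,u-x^*\rangle<0$. This contradicts (1.1) and proves the claim.

By the claim and (3.4), there is $m$ such that $a_{n+1}\le a_n-\mu\alpha_n(\beta a_n-2\varepsilon)$ and $\beta\mu\alpha_n<1$ for all $n\ge m$. Therefore
$$\beta a_{n+1}-2\varepsilon\le(1-\beta\mu\alpha_n)(\beta a_n-2\varepsilon)\le(\beta a_m-2\varepsilon)\prod_{k=m}^n(1-\beta\mu\alpha_k).$$
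The product tends to zero because $\sum_k\alpha_k=\infty$. Hence $\limsup_n\beta a_n\le2\varepsilon$ for every $\varepsilon>0$, so $x_n\to x^*$. As $x^*$ was an arbitrary solution, the solution is unique. $\square$

**Remark 3.2.** Condition (C1) served only to show that $F_n\to0$ on a subsequence where $D_n=O(\alpha_n)$. By (3.3) and (C2), the theorem therefore remains true if (C1) is weakened to $\alpha_n/\gamma_n\to0$ as $n\to\infty$ in $\Gamma$.

## 4. ILLUSTRATION

The following examples support Remark 3.1 and play no part in the proof. In both, $H_1=H_2=C_1=\mathbb R$, $N=M=1$, $A=I$, $f_1\equiv0$, $\beta_n=\frac12$ and $\alpha_n=\frac1{n+2}$. Thus $\bar z_n=x_n$.

**Example 4.1** (the value $t_1=0$ must be excluded). Let $Q_1=\{0\}$, $B(x)=x-1$ and $\mu=1$. Then $x^*=0$, $\gamma_n=\sigma_n/2$ for $n\in\Gamma$, and $u_n=(1-\sigma_n/2)x_n$. The choice $\sigma_n=\alpha_n$ satisfies all conditions printed in [5], with $t_1=0$, and gives
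$$x_{n+1}=\Big(1-\frac54\alpha_n+\frac12\alpha_n^2\Big)x_n+\alpha_n.$$
If $x_n\ge\frac45$, then $x_{n+1}\ge(1-\frac54\alpha_n)\frac45+\alpha_n=\frac45$. So no run with $x_0\ge\frac45$ converges to $x^*$. Here $\alpha_n/\gamma_n=2$, so boundedness of this ratio would not suffice in Remark 3.2.

If instead $\sigma_n\equiv\frac12$ and $x_0=1$, then Theorem 3.1 applies, yet $x_1=x_0\ne x^*$. Hence the stopping test $x_{n+1}=x_n$ of [5] does not certify a solution.

**Example 4.2** (the constant $L$ may not depend on the bounded set). Let $Q_1=\mathbb R$, $B(x)=x+x^3$ and $\mu>0$. Then
$$x_{n+1}=(1-\mu\alpha_n-\mu\alpha_nx_n^2)x_n.$$
If $\mu\alpha_nx_n^2\ge3$, then $|x_{n+1}|\ge2|x_n|$, and so $\mu\alpha_{n+1}x_{n+1}^2\ge3$. The iterates therefore diverge whenever $\mu x_0^2\ge6$.

## 5. CONCLUSION

We have proved the convergence theorem of [5], with the bifunctions defined at the iterates and with the necessary correction $t_1>0$. Only textbook facts about Hilbert spaces were assumed. The simplifications are as follows.

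- (i) The iterates are not bounded in advance. The only bound needed is read off from $e_n<0$, so the contraction estimate and the induction based on it disappear.
- (ii) The claim about $e_n$ holds for the whole sequence. No cases arise, and neither Maingé's lemma nor a substitute for it is needed. What remains of Xu's lemma is the product at the end of the proof.
- (iii) The error term involves $u_n$ rather than $x_{n+1}$, so there is no need to prove $\|x_{n+1}-x_n\|\to0$.
- (iv) The single inequality (3.1), obtained without subdifferential calculus, gives both the decrease in distance and the equilibrium property of weak limits.
- (v) The conditions $\mu<2\beta/L^2$, $\beta_n\le1-\alpha_n$ and $\gamma_n\le t_2$, and the convergence of $\{\beta_n\}$, all of which appear in [5], are not used.
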